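# Universal Defence in Multi-dimensional Security Games: When can extra resources replace knowledge of the attacker?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a defender who protects $N$ parallel targets without knowing the attacker's resource limit, unit cost or attack efficiency. An allocation is *universal* if, against every attacker, it concedes no more loss than a fully informed defender concedes at Nash equilibrium. The *price of ignorance* is the worst-case factor by which the budget must grow to afford such an allocation. We work in the product-form game of Xu and Lui, with known weights and with efficiency functions common to all targets. A defence $y$ lets an attack through with probability $q(y)$, where $q$ is convex, smooth where positive, and tends to zero. We prove that the price is bounded in $N$ if and only if $|q'(y)|\ge |q'(0)|\,q(Cy)$ for some constant $C$ and all $y$ with $q(y)>0$. For log-concave $q$ the price is at most $3/2$, and at most $5/4$ when resources carry no unit cost. For general $q$ it is at most the harmonic number $H_N$. All three bounds are sharp, and every growth rate $(\log N)^s$ with $0\le s\le1$ occurs. In contrast, an attacker who does not know the defender's budget pays a worst-case factor $N$ when $q$ is linear.

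## I. Introduction

Economic models of network security tell a defender how to divide limited resources among banks, apps or servers. Their advice normally requires a description of the opponent. In the multi-dimensional game of Xu and Lui [1], the Nash equilibrium (NE) depends on how many resources the attacker has, what they cost, and how well they convert into breaches. A defender can audit his own assets, but he rarely observes any of these quantities.

This dependence matters. Against an attacker who strikes one target, the defender should equalize the largest expected losses. Against one who strikes everywhere, he should minimize their sum. The two policies can be very different [4], and a continuum of equilibria lies between them. We therefore ask: *1) For which defence technologies can one allocation, with a constant factor more resources, match every equilibrium at once? 2) How large must that factor be?*

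We answer the first question completely for the product-form model with smooth convex technologies whose breaching probability tends to zero. The second turns out to depend on the *relative ineffectiveness of defence* (RID), which was introduced in [1] to decide whether the attacker confronts or evades the defender. Throughout, the weights are known and all targets share the same efficiency functions. Our contributions are as follows.

- One differential inequality is necessary and sufficient for a constant factor. When it holds, equalizing expected losses with the larger budget is enough.
- For nonincreasing RID, 50% more resources always suffice, and 25% suffice when resources carry no unit cost. Neither figure can be lowered.
- For increasing RID, the worst-case factor is exactly $H_N=\sum_{i\le N}1/i$. An explicit family realizes each rate $(\log N)^s$, $0\le s\le1$.
- In the linear game with perfect detection and no unit costs, ignorance costs the defender a worst-case factor $5/4$ and the attacker a factor $N$.
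- In the proportion-form model with power-law defence efficiency and no unit costs, the defender's factor is $\Theta(\log N)$.

Section II sets up the game. Sections III, IV and V treat the product-form, linear and proportion-form models. Section VI discusses earlier work and Section VII concludes.

## II. Game Model and Basic Properties

### A. Motivation

A Bayesian defender needs a prior over attackers and is protected only on average. A defender who plans for the strongest attacker may do poorly against a weak one. We want a guarantee for each attacker separately, with no prior and no increase in the victims' loss. We pay for it in resources, in the manner of [8], [9]. The resulting factor bounds what perfect intelligence about the attacker is worth.

### B. Models

The targets have weights $w_1\ge\dots\ge w_N>0$. Allocations are nonnegative vectors, and $|y|=\sum_i y_i$.

- A *technology* is a convex nonincreasing function $q:[0,\infty)\to[0,1]$ with $q(0)=1$ and $q(\infty)=0$, twice continuously differentiable on $\{q>0\}$. It is the defence inefficiency $\tilde g$ of [1]. On $\{q>0\}$ put $h=-q'/q>0$. The RID is $-h$.
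- An *attacker* is a triple $(f,c,X)$ with unit cost $c\ge0$ and resource limit $X>0$. The efficiency $f$ is differentiable, strictly increasing and strictly concave on $[0,\infty)$, with $f(0)=0$ and $f(\infty)=1$.

The *exposure* of target $i$ is $r_i(y)=w_iq(y_i)$. The defender has limit $Y>0$ and unit cost $\hat c\ge0$. Subject to $|x|\le X$ and $|y|\le Y$, the players maximize
$$U_{\mathcal A}=\sum_i r_i(y)f(x_i)-c|x|,\qquad U_{\mathcal D}=-\sum_i r_i(y)f(x_i)-\hat c|y|. \tag{1}$$
The game is concave, so a pure NE exists [2].

For any allocation $y$, let $\Pi(y)$ be the attacker's best-response utility and let $L(y)=\sum_i r_i(y)f(x_i)$ be the resulting loss of the victims. The loss is well defined, because best responses agree on targets with positive exposure.

**Definition 1.** An allocation $z$ is *universal* for $(q,w,Y)$ if $L(z)\le L(y)$ for every attacker, every $\hat c$, and every NE $(x,y)$ of the game with limit $Y$. It is *weakly universal* if this holds whenever $c=\hat c=0$.

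The attacker best-responds to $z$, so a universal allocation need not be secret.

**Definition 2.** The *price of ignorance* is
$$\beta_N(q)=\sup_{w,Y}\ \inf\{|z|/Y:\ z\text{ is universal for }(q,w,Y)\},$$
where the supremum is over instances with at most $N$ targets. The *weak price* $\beta_N^\circ(q)\le\beta_N(q)$ is defined with weakly universal allocations.

The *equalizing defence* for a given budget minimizes the largest exposure. Unless all exposures can be made zero, it spends the whole budget and gives exposures $\min(w_i,\tau)$ for some level $\tau>0$. We write $y^0$ for the equalizing defence with budget $Y$.

Let $T_k(y)$ be the sum of the $k$ largest exposures, and let $D_t(y)=\sum_i(r_i(y)-t)_+$.

**Lemma 1.** The following are equivalent:

- (a) $z$ is weakly universal;
- (b) $T_k(z)\le T_k(y)$ for all $k$ and all $|y|\le Y$;
- (c) $D_t(z)\le D_t(y)$ for all $t\ge0$ and all $|y|\le Y$.

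They imply $\Pi(z)\le\Pi(y)$ for every attacker and every $|y|\le Y$.

When $c>0$, the victims' loss differs from the attacker's utility, and we need a second tool. For an efficiency $f$ and a price $\mu>0$, let $\xi(r)$ maximize $rf(x)-\mu x$ over $x\ge0$. We call $u(r)=f(\xi(r))$ a *response*. It is continuous, vanishes on $[0,\mu/f'(0)]$, and strictly increases afterwards. Put $\ell(r)=ru(r)$.

An allocation $y$ with $|y|\le Y$ is *$u$-stationary* if there is $\rho\ge0$ such that
$$\ell(r_i(y))\,h(y_i)\le\rho\quad\text{for all }i,\text{ with equality if }y_i>0. \tag{2}$$
The left side equals $u(r_i(y))\,w_i|q'(y_i)|$, and is read as zero when $r_i(y)=0$.

**Lemma 2.** An allocation $z$ is universal if, for every response $u$ and every $u$-stationary $y$,
$$\sum_i\ell(r_i(z))\le\sum_i\ell(r_i(y)). \tag{3}$$

The proofs are collected in the supplement.

## III. Universal Defence and Influence of Technology for Product-form Model

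### A. When a Constant Factor Suffices

Let $\kappa(q)$ be the least $C\ge1$ such that
$$|q'(y)|\ge|q'(0)|\,q(Cy)\quad\text{whenever }q(y)>0. \tag{4}$$
Put $\kappa(q)=\infty$ if there is no such $C$.

**Theorem 1.** For every technology $q$, the following are equivalent:

- (i) $\sup_N\beta_N(q)<\infty$;
- (ii) $\sup_N\beta_N^\circ(q)<\infty$;
- (iii) $q$ vanishes at a finite point, or $\liminf_{y\to\infty}|q'(y)|/q(Cy)>0$ for some $C\ge1$;
- (iv) $\kappa(q)<\infty$.

When they hold, the equalizing defence with budget $2\kappa(q)Y$ is universal.

**Remark 1.** Condition (4) compares the decay of the marginal benefit of defence with the decay of the risk itself. The marginal benefit may fall faster, provided a constant multiple of the investment lets the risk catch up. By (iii), only the tail of $q$ decides whether this is possible.

### B. Sharp Prices under Monotone RID

**Theorem 2.** If the RID is nonincreasing, that is, if $q$ is log-concave, then for every $N$,
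$$\beta_N^\circ(q)\le\frac54,\qquad \beta_N(q)\le\frac32.$$
For an arbitrary technology and $N\ge2$, each of the two prices equals $1$ if and only if the RID is constant.

Both allocations start from $y^0$ and push selected targets below the common level. Theorem 5 shows that both constants are sharp.

**Theorem 3.** For every technology, the allocation $z_i=Y/i$ is universal, so $\beta_N(q)\le H_N$. For every $N$, the suprema of $\beta_N^\circ(q)$ and $\beta_N(q)$ over technologies with strictly increasing RID both equal $H_N$.

**Remark 2.** The three regimes of attacker behaviour in [1, Lemma 3] thus carry different prices. The table gives the worst case in each regime; the first row is also maximized over $N$.

| RID | Attack on defended targets [1] | Weak price | Price |
|---|---|---|---|
| decreasing | evades the valuable ones | $5/4$ | $3/2$ |
| constant | treats them equally | $1$ | $1$ |
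| increasing | confronts the valuable ones | $H_N$ | $H_N$ |

### C. Growth of the Price

**Theorem 4.** Fix $\alpha\in[1,2]$ and let $q_\alpha(y)=\exp(1-\ln^\alpha(e+y))$. Then $\beta_N^\circ(q_\alpha)$ and $\beta_N(q_\alpha)$ are both $\Theta((\log N)^{2-\alpha})$, with constants depending on $\alpha$.

The first three examples below are the technologies studied in [1].

**Example 1 (InvG).** After a change of unit, $1/(1+\theta y)$ is $q_1$. Its price is $\Theta(\log N)$.

**Example 2 (ExpG).** For $e^{-\theta y}$, the equalizing defence is universal with no extra resources.

**Example 3 (QuadG).** For $(1-\theta y)_+^2$, the price is at most $3/2$.

**Example 4.** The technology $\exp(1-\sqrt{1+y})$ has strictly increasing RID. It satisfies Theorem 1(iii) with $C=4$, so its price is nevertheless bounded.

## IV. A Linear Intrusion Detection Game for Product-form Model

Let $q(y)=(1-y)_+$. Here $y_i$ is the probability of monitoring target $i$, and monitoring stops an attack with certainty.

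We also consider ignorance on the other side. Fix $f$ and take $c=\hat c=0$. The *guarantee* of an attack $x$ against limit $Y$ is $\min_{|y|\le Y}\sum_iw_if(x_i)q(y_i)$. An attack is *universal* for $(w,X)$ if, for every $Y$, its guarantee is at least that of every attack of size at most $X$.

**Theorem 5.** Let $q(y)=(1-y)_+$.

- (i) $\sup_N\beta_N^\circ(q)=5/4$ and $\sup_N\beta_N(q)=3/2$.
- (ii) For every $f$, $X$ and $N$, the supremum over $w$ of the least size of a universal attack is $NX$.

**Remark 3.** In the worst case, an uninformed attacker can do no better than to place his entire original budget on every target. In the same game, an uninformed defender needs only a quarter more resources.

## V. Universal Defence for Proportion-form Model

Now target $i$ is breached with probability $f(x_i)/(f(x_i)+g(y_i))$, where $0/0=0$. Both efficiencies are continuous, concave, strictly increasing and zero at zero, with no further normalization. We take $c=\hat c=0$.

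Let $V(y)$ be the supremum of the expected loss over $|x|\le X$. Call $z$ weakly universal if $V(z)\le V(y)$ for all $f$, all $X$ and all $|y|\le Y$. Define the weak price as before.

**Theorem 6.** For every $g$, the weak price is at most $H_N$. For $g(y)=y^\eta$ with fixed $0<\eta\le1$, it is $\Theta(\log N)$.

## VI. Related Work

Xu and Lui [1] analysed the game with complete information. They introduced the RID and showed that the equilibrium defence is monotone in the weights. Our harmonic upper bounds rest on that observation. Korzhyk, Conitzer and Parr [7] computed equilibria of linear games with a known number of attacks.

The equalizing defence is classical; see Powell [3]. Golany et al. [4] contrasted it with the optimal defence against probabilistic risk. Shan and Zhuang [5] considered an attacker who may or may not be strategic, and Hausken [6] treated random attacker resources on two targets. These works optimize for a specified attacker or distribution of attackers.

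Comparison with an optimum that has fewer resources follows Bulow and Klemperer [8] and Roughgarden and Tardos [9]. In security games, Jalota, Ostrovsky and Pavone [10] used an extra resource to compensate for the use of a simple algorithm.

The closest methods come from simultaneous optimization of norms [11]–[13]. Lemma 1 is an instance of weak majorization [14], used as in Goel and Meyerson [12]. Their approach gives $O(\varepsilon^{-1}\log N)$ allocations which between them approximate every $T_k$. Taking the coordinatewise maximum gives, for $c=0$, a loss within $1+\varepsilon$ of optimal at budget factor $O(\varepsilon^{-1}\log N)$. We remove the approximation, cover the victims' loss when $c>0$, find the sharp factors, and determine exactly when the factor is bounded. The equality case of (4) is the functional-differential equation studied by Kato and McLeod [15]; we do not need their results.

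## VII. Conclusion

For smooth convex product-form technologies that tend to zero, a constant factor more resources replaces knowledge of the attacker exactly when (4) holds. Under nonincreasing RID the sharp factors are $3/2$ and, without unit costs, $5/4$. Under increasing RID the worst case is $H_N$. Our results assume known weights and efficiencies common to all targets. They leave open the exact growth rate for a general technology that violates (4).

# Supplement: Proofs of Lemmas and Theorems

### Proof of Lemma 1

The equivalence of (b) and (c) follows from
$$T_k=\min_{t\ge0}(kt+D_t),\qquad D_t=\max_{0\le k\le N}(T_k-kt).$$

For a fixed attack $x$, the largest value of $\sum_ir_if(x_{\pi(i)})$ over permutations $\pi$ is a nonnegative combination of the $T_k$, with coefficients depending only on $f$ and $x$. Permuting $x$ changes neither its cost nor its feasibility. Hence (b) implies $\Pi(z)\le\Pi(y)$.

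When $c=\hat c=0$, the game is zero-sum, $L=\Pi$, and equilibrium defences minimize $\Pi$. So (a) says that $\Pi(z)\le\Pi(y)$ for all attackers with $c=0$ and all $|y|\le Y$. Thus (b) implies (a).

Conversely, take $X=k$ and $f_m(x)=x/(1+x^m)^{1/m}$. These efficiencies converge uniformly to $\min(x,1)$ as $m\to\infty$. Hence $\Pi\to T_k$, which gives (b). ∎

### Proof of Lemma 2

*Step 1: integrating (3).* Fix $f$ and $\mu>0$, with response $u$. Let $\varphi(r)=\max_{x\ge0}(rf(x)-\mu x)$, so that $\varphi'=u$. For $0\le\theta\le1$ define
$$F(\theta)=\min_{|y|\le Y}\sum_i\varphi(\theta r_i(y)).$$
This function is Lipschitz, and $F(0)=0$.

For $\theta>0$, the function $u(\theta\,\cdot)$ is the response at price $\mu/\theta$. The objective is continuously differentiable in $y$, because $\varphi$ vanishes near zero. By the KKT conditions, each minimizer $y$ is $u(\theta\,\cdot)$-stationary. Wherever $F$ is differentiable, the envelope formula and (3) give
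$$F'(\theta)=\sum_ir_i(y)u(\theta r_i(y))\ge\sum_ir_i(z)u(\theta r_i(z)).$$
Integrating over $[0,1]$, we obtain
$$\sum_i\varphi(r_i(z))\le\sum_i\varphi(r_i(y))\quad\text{for all }|y|\le Y. \tag{5}$$

*Step 2: equilibria.* Let $(x,y)$ be a NE. If all exposures under $y$ vanish, then (5) with small $\mu$ shows that all exposures under $z$ vanish too.

Otherwise, let $\lambda\ge0$ be the multiplier of the attacker's limit and put $\mu=c+\lambda$. Since $f'>0$, we have $\mu>0$. Then $x_i=\xi(r_i(y))$, and the defender's KKT conditions give (2), with $\hat c$ included in $\rho$.

If $\lambda=0$, a best response $x'$ to $z$ satisfies $x_i'\le\xi(r_i(z))$. So (3) gives $L(z)\le\sum_i\ell(r_i(z))\le L(y)$.

If $\lambda>0$, then $|x|=X$, and (5) gives
$$L(z)\le\sum_i\varphi(r_i(z))+\mu X\le\sum_i\varphi(r_i(y))+\mu X=L(y).\qquad∎$$

### Conventions and an Auxiliary Lemma

We discard instances in which the available budget makes every exposure zero, since the upper bounds are trivial there. By Lemma 1(b) with $k=1$, every weakly universal $z$ then satisfies $z\ge y^0$.

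When verifying (3) for some $z\ge y^0$, we may assume $\rho>0$. Indeed, $\rho=0$ forces $u(r_i(y))=0$ for every $i$. Some $r_i(y)$ is at least the level of $y^0$, so the left side of (3) vanishes.

Changing the unit of weight or of defence resource affects neither the prices nor $\kappa$. In the upper bounds of Theorems 1 and 2 we therefore take $h(0)=1$ and scale the relevant equalizing level to $1$. Then (3) is trivial if $u(1)=0$. Otherwise we divide $u$ and $\rho$ by $u(1)$, so that $u(1)=1$.

Finally, convexity of $q$ gives
$$(1/h)'=-1+qq''/(q')^2\ge-1. \tag{6}$$

**Lemma 3.** Let $a_1,\dots,a_J>0$ satisfy $q(a_j)>0$. Put $v_1=1$ and $v_{j+1}=v_jq(a_j)$. Let class $j$ consist of $n_j$ targets of weight $v_j$, for $1\le j\le J$. Suppose that $\varepsilon>0$ and numbers $s_{ij}\in[0,a_i]$, $i<j$, satisfy
$$n_ja_j+\sum_{i<j}n_is_{ij}\le Y\ \ \text{for all }j,\qquad v_i|q'(s_{ij})|\le\varepsilon v_j|q'(a_j)|\ \ \text{for all }i<j.$$
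Then every weakly universal $z$ satisfies $(1+J\varepsilon)|z|\ge\sum_jn_ja_j$.

**Proof.** Fix $j$ and put $t=v_{j+1}$. Let $y$ give $s_{ij}$ to each target of class $i<j$, give $a_j$ to each target of class $j$, and give nothing to later classes. Then $|y|\le Y$. Classes $i<j$ have exposure at least $t$, and the other classes contribute nothing to $D_t(y)$.

By convexity, a target $l$ of class $i<j$ satisfies
$$(r_l(z)-t)_+\ge r_l(y)-t-v_i|q'(s_{ij})|z_l.$$
A target $l$ of class $j$ satisfies $(r_l(z)-t)_+\ge v_j|q'(a_j)|(a_j-z_l)$. Let $Z_j$ be the total that $z$ gives to class $j$. Lemma 1 yields
$$0\ge D_t(z)-D_t(y)\ge v_j|q'(a_j)|\,\bigl(n_ja_j-Z_j-\varepsilon|z|\bigr).$$
Hence $n_ja_j\le Z_j+\varepsilon|z|$. Sum over $j$. ∎

### Proof of Theorem 1

Clearly (i) implies (ii).

*Step 1: (ii) implies (iii).* Suppose (iii) fails. Fix $J\ge2$ and put $\varepsilon=1/J$. Then $q>0$ everywhere and $\inf_{a>0}|q'(\varepsilon a)|/q(a)=0$. Set $a_J=1$, and choose $a_{J-1},\dots,a_1$ in turn so that
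$$\frac{|q'(\varepsilon a_i)|}{q(a_i)}\le\varepsilon\min_{j>i}\Bigl(|q'(a_j)|\prod_{i<l<j}q(a_l)\Bigr).$$
Put $A=\max_ja_j$, $n_j=\lceil A/a_j\rceil$, $s_{ij}=\varepsilon a_i$ and $Y=4A$. Since $A\le n_ja_j\le2A$, both hypotheses of Lemma 3 hold. It gives $|z|/Y\ge J/8$. As $J$ is arbitrary, (ii) fails.

*Step 2: (iii) implies (iv).* Normalize $|q'(0)|=1$. Increasing $C$ only weakens (4), so we may treat ranges of $y$ separately.

Let $m=1-q(1)>0$. By smoothness, there are $K,\delta>0$ with $K\delta\le m$ and $|q'(y)|\ge1-Ky$ on $[0,\delta]$. For $C\ge K/m$ and $y\le\delta$, convexity and monotonicity give
$$q(Cy)\le1-m\min(Cy,1)\le1-Ky.$$
So (4) holds on $[0,\delta]$. If $q$ vanishes at a finite point, we finish by taking $C$ large enough that $q(C\delta)=0$.

Otherwise there are $\eta>0$ and $C_0\ge1$ with $|q'(y)|\ge\eta q(C_0y)$ for all large $y$. For such $y$,
$$q(y)\ge y|q'(2y)|\ge\eta y\,q(2C_0y).$$
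Applying this at $C_0y$, we find a $y_1\ge\delta$ beyond which
$$|q'(y)|\ge\eta^2C_0y\,q(2C_0^2y)\ge q(2C_0^2y).$$
On $[\delta,y_1]$, any $C$ with $q(C\delta)\le|q'(y_1)|$ works. Thus $\kappa<\infty$.

*Step 3: (iv) implies (i), with the stated allocation.* Let $z$ be the equalizing defence with budget $2\kappa Y$, at level $1$. Let $y$ be $u$-stationary, and put $Q=\{j:z_j>\kappa y_j\}$. Then
$$\sum_{j\in Q}(z_j/\kappa-y_j)\ge|z|/\kappa-|y|\ge Y.$$
In particular, $Q$ is nonempty.

For $j\in Q$ and $s\le z_j/\kappa$, condition (4) gives $w_j|q'(s)|\ge w_jq(z_j)=1$. Therefore $r_j(y)\ge1+z_j/\kappa-y_j$, and (2) gives $\rho\ge1$. Since $u(r_j(y))\ge1$,
$$\sum_{j\in Q}\bigl(\ell(r_j(y))-\ell(r_j(z))\bigr)\ge Y.$$

A target $i\notin Q$ contributes a negative difference only if $y_i>z_i$. In that case (2) and (6) give
$$\ell(r_i(y))=\rho/h(y_i)\ge1-y_i\ge\ell(r_i(z))-y_i.$$
The negative differences thus sum to at least $-Y$. This proves (3), and Lemma 2 applies. ∎

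### Proof of Theorem 2

*Step 1: the cost of going below the level.* Assume that $h$ is nondecreasing, and scale the level of $y^0$ to $1$. For $i\in W=\{i:w_i>1\}$ put
$$a_i=1/h(y_i^0)\in(0,1],\qquad b_i=1-a_i.$$
The $a_i$ are nondecreasing in $i$. By (6), $b_i\le y_i^0$, so $B=\sum_Wb_i\le Y$.

Let $E_i(d)$ be the extra resource that lowers the exposure of $i$ from $1$ to $1-d$. At $d=1$ take the limit, which may be infinite. The function $E_i$ is convex, with $E_i(0)=0$ and
$$E_i'(d)=\frac1{(1-d)\,h(y_i^0+E_i(d))}.$$
Convexity of $E_i$ and monotonicity of $h$ give
$$a_i\le E_i'(d)\le\frac{a_i}{1-d}. \tag{7}$$
In particular, $E_i'\le1$ on $[0,b_i]$.

Consider $y$ with $|y|\le Y$ and all exposures positive. Put $P=\{i\in W:y_i>y_i^0\}$, and let $d_i=1-r_i(y)$ for $i\in P$. Then
$$y_i=y_i^0+E_i(d_i)\ge b_i+a_id_i\ge d_i\quad(i\in P), \tag{8}$$
and the budget constraint gives
$$\sum_{i\notin P}(y_i^0-y_i)\ge\sum_{i\in P}E_i(d_i). \tag{9}$$
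We also have
$$r_i(y)-r_i(y^0)\ge y_i^0-y_i\quad(i\notin P). \tag{10}$$
To see this, use the tangent at $y_i^0$. On $W\setminus P$ its slope has magnitude $1/a_i\ge1$, and $y_i\le y_i^0$. Outside $W$ its slope has magnitude $w_i\le1$, and $y_i\ge y_i^0=0$.

*Step 2: the bound $5/4$.* Define
$$\Gamma=\max\Bigl\{\sum_W(m_i-E_i(m_i)):\ m\in[0,1]^W,\ |m|\le Y\Bigr\}.$$
Let $0\le t<1$ and $s=1-t$. Inequality (10) remains true when each exposure $r$ is replaced by $(r-t)_+$: on $W\setminus P$ both exposures exceed $t$, and outside $W$ truncation only shrinks the decrease. Together with (9), this gives
$$D_t(y^0)-D_t(y)\le\sum_P\bigl(\min(d_i,s)-E_i(d_i)\bigr)\le\min(\Gamma,Bs). \tag{11}$$
The bound $\Gamma$ uses (8), and the bound $Bs$ uses $E_i(d_i)\ge a_i\min(d_i,s)$. By continuity, the outer inequality holds for every $|y|\le Y$.

If $\Gamma=0$, take $z=y^0$. Otherwise choose a maximizer $m$ with $M=|m|\ge B$. Such a maximizer exists, because raising coordinates that lie below $b_i$ towards $b_i$ does not lower the objective, and $B\le Y$.

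Put $\sigma=\Gamma/M\in(0,1)$. Let $z_i=y_i^0+E_i(\sigma m_i)$ on $W$, and $z_i=0$ elsewhere. Since $m_i\le1$,
$$D_t(y^0)-D_t(z)=\sum_W\min(\sigma m_i,s)\ge M\min(\sigma,s)\ge\min(\Gamma,Bs).$$
For $t\ge1$ we have $D_t(z)=0$. So $z$ is weakly universal by (11) and Lemma 1. By convexity,
$$|z|-Y\le\sigma\sum_WE_i(m_i)=\sigma(M-\Gamma)=M\sigma(1-\sigma)\le Y/4.$$

*Step 3: the allocation for $3/2$.* Go through $W$ in increasing order of index, raising each $\delta_i$ from $0$ to $b_i$. Stop when $\sum_W(1+a_i)\delta_i=Y$, or when every $\delta_i$ equals $b_i$. Let $z_i=y_i^0+E_i(\delta_i)$ on $W$, and $z_i=0$ elsewhere.

The function $a_i/(1-d)$ is convex, equals $a_i$ at $0$, and is at most $1$ at $\delta_i$. By (7) and the trapezoid bound, $E_i(\delta_i)\le(1+a_i)\delta_i/2$. Hence $|z|\le3Y/2$.

*Step 4: what an informed defender saves.* Let $y$ be $u$-stationary with $\rho>0$. By (2), all its exposures are positive. If $y=y^0$, then (3) is immediate. Otherwise some $j$ has $y_j<y_j^0$, so $W\setminus P$ is nonempty.

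For each $j\in W\setminus P$, condition (2) gives $\rho\ge1/a_j\ge1$. For each $i\in P$ it gives
$$\rho\le u(1-d_i)/a_i<1/a_i.$$
Thus $P$ is an initial segment of $W$, and $u(1-d_i)\ge a_i$ on $P$. Outside $W$ we have $y_i=0$, since a positive allocation would make the left side of (2) smaller than $1$.

Let $S(d)=1-\ell(1-d)$, so that $S(d)\ge d$. For $i\in P$ put $\nu_i=S(d_i)-E_i(d_i)$. Since $\ell(r)\ge r$ for $r\ge1$, inequalities (9) and (10) give
$$\sum_i\ell(r_i(y^0))-\sum_i\ell(r_i(y))\le\sum_P\nu_i.$$
By (2) and (6), $\ell(1-d_i)\ge1/h(y_i)\ge a_i-E_i(d_i)$. Therefore $\nu_i\le b_i$.

*Step 5: $z$ saves at least as much.* Relative to $y^0$, the allocation $z$ saves $\sum_WS(\delta_i)\ge\sum_PS(\delta_i)$. Split $P$ into $P_1=\{i:d_i\le\delta_i\}$ and $P_2=\{i:d_i>\delta_i\}$.

On $P_1$, monotonicity of $u$ and (7) give
$$S(\delta_i)\ge S(d_i)+(\delta_i-d_i)u(1-d_i)\ge\nu_i+a_i\delta_i.$$
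On $P_2$ we use $S(\delta_i)-\nu_i\ge\delta_i-b_i$. Hence
$$\sum_P(S(\delta_i)-\nu_i)\ge\sum_{P_1}a_i\delta_i-\sum_P(b_i-\delta_i). \tag{12}$$
If $\delta_i=b_i$ throughout $P$, the right side is nonnegative.

Otherwise the initial segment $P$ contains every index with $\delta_i>0$, and $\sum_P(1+a_i)\delta_i=Y$. By (8),
$$Y\ge\sum_Py_i\ge\sum_Pb_i+\sum_{P_2}a_i\delta_i.$$
Comparing these two relations shows again that the right side of (12) is nonnegative. This proves (3), so $z$ is universal.

*Step 6: price one.* Both prices are at least $1$, since $z\ge y^0$. If $h$ is constant, all $b_i$ vanish and Step 3 gives $z=y^0$.

Conversely, suppose $\beta_2^\circ(q)=1$. Take $s_1\ge s_2>0$ in $\{q>0\}$, and put $w_i=1/q(s_i)$ and $Y=s_1+s_2$. Then $y^0=(s_1,s_2)$, and weakly universal allocations come arbitrarily close to it. By Lemma 1, $y^0$ minimizes $T_2$. The first-order condition is $h(s_1)=h(s_2)$, so $h$ is constant. ∎

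### Proof of Theorem 3

*Upper bound.* A nonincreasing allocation of size at most $Y$ is bounded coordinatewise by $z_i=Y/i$. In particular, $y^0\le z$.

Let $y$ be $u$-stationary with $\rho>0$, and suppose that $y_i<y_j$ for some $i<j$. Equality holds in (2) at $j$. Moreover,
$$u(r_i(y))>u(r_j(y))>0,\qquad w_i|q'(y_i)|\ge w_j|q'(y_j)|.$$
This violates (2) at $i$. So $y$ is nonincreasing, $y\le z$, and (3) follows.

*Lower bound.* Fix $0<\varepsilon<1/N$. For $K>0$ put
$$h(y)=\tfrac12(e^{-Ky}+e^{-2K}),\qquad q(y)=\exp\Bigl(-\int_0^yh\Bigr).$$
This is a technology with strictly increasing RID. Apply Lemma 3 with
$$J=N,\quad n_j=1,\quad a_j=1/j,\quad s_{ij}=(1+\varepsilon)/j,\quad Y=1+\varepsilon.$$
We have $s_{ij}\le a_i$, and the budget hypothesis holds. Since $h\le1$, we have $v_i/v_j\le e^N$. Also,
$$\frac{|q'(s_{ij})|}{|q'(a_j)|}\le\frac{h(s_{ij})}{h(a_j)}\le e^{-K\varepsilon/N}+e^{-K}.$$
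So the second hypothesis holds for large $K$. Therefore
$$\beta_N^\circ(q)\ge\frac{H_N}{(1+\varepsilon)(1+N\varepsilon)}.$$
Let $\varepsilon\to0$. ∎

### Proof of Theorem 4

Write $q=q_\alpha$. Here $h(y)=\alpha\ln^{\alpha-1}(e+y)/(e+y)$ is nonincreasing, so $q$ is convex. The product $(e+y)h(y)$ is nondecreasing and at least $1$.

For $a\ge20$ we have $(e+a)/(e+a/4)>e$ and $\ln(e+a/4)\ge\frac12\ln a$. Integrating $h$ over $[a/4,a]$ gives
$$\frac{q(a/4)}{q(a)}>\max\Bigl\{2,\ \exp\bigl(\tfrac12\ln^{\alpha-1}a\bigr)\Bigr\}\quad(a\ge20). \tag{13}$$

For $\alpha=2$, the ratio $|q'(y)|/q(ey)$ tends to infinity, and Theorem 1 gives the claim. Assume from now on that $\alpha<2$.

*Step 1: upper bound.* Let $\hat y_i$ be the supremum of $y_i$ over all responses and all stationary allocations with $\rho>0$, or zero if there are none. Whenever $\hat y_i>0$, choose such an allocation $y^{(i)}$ with $a_i:=y_i^{(i)}\ge\hat y_i/2$. Otherwise put $a_i=0$. By Lemma 2, $y^0+2a$ is universal. It remains to bound $|a|$.

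Call an interval $I\subset(0,\infty)$ a *band* if
$$|q'(s/4)|>q(s)h(s')\quad\text{for all }s,s'\in I.$$
We claim that the $a_j$ lying in one band sum to at most $4Y$.

Among these targets, choose $i$ to minimize $w_iq(a_i)$, and let $y=y^{(i)}$. Suppose that one of them has $y_j<a_j/4$. Then $r_j(y)\ge r_i(y)$, and
$$w_j|q'(y_j)|>w_jq(a_j)h(a_i)\ge w_i|q'(a_i)|.$$
Since (2) is an equality at $i$ and $\rho>0$, it fails at $j$. So $y_j\ge a_j/4$ for all these targets, which proves the claim.

The interval $(0,20]$ is a band, because on it
$$\frac{|q'(s/4)|}{q(s)}\ge h(0)\,\frac{e(e+s)}{(e+s/4)^2}>h(0).$$
An interval $[e^\lambda,e^{\lambda'}]$ is a band if $e^\lambda\ge20$ and $\lambda'=\lambda+\frac12\lambda^{\alpha-1}$. This follows from (13) and the bound $h(s/4)\ge e^{\lambda-\lambda'}h(s')$ on that interval.

Since $\lambda'\le3\lambda/2$, each such step raises $\lambda^{2-\alpha}$ by at least $(2-\alpha)/3$. Over a range of $\lambda$ of length $\ln N$, this quantity rises by at most $(\ln N)^{2-\alpha}$. Hence $O((\log N)^{2-\alpha})$ bands cover $[Y/N,Y]$. The $a_i$ below $Y/N$ sum to at most $Y$. This proves the upper bound.

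*Step 2: lower bound.* Put $A=20N$ and $p=\lceil2\ln^{\alpha-1}(e+A)\rceil$. Since $yh(y)\le p$ on $[0,A]$,
$$q(\theta a)\le\theta^{-p}q(a)\quad(0<\theta\le1,\ 0<a\le A). \tag{14}$$
Let $\Lambda=2^{p+1}$, and let $J$ be the largest integer with $2\Lambda^{2J}\le N$. Then $J=\Theta((\log N)^{2-\alpha})$ for large $N$.

For $1\le j\le J$, class $j$ has $n_j=\Lambda^{2j}$ targets, so there are at most $N$ targets in all. Put $a_j=A/n_j\ge20$, and choose the weight $v_j$ of class $j$ so that $v_jq(a_j)=\Lambda^{-j}$. Let $Y=3A$.

Fix $j$, and let $y$ give $2^{-|i-j|}a_i$ to each target of class $i$. Then $|y|\le Y$. By (14), each exposure in a class $i\ge j$ is at most $\Lambda^{-j}$. The total exposure of a class $i<j$ is at most $\Lambda^j2^{-(j-i)}$. Therefore $T_{n_j}(y)\le2\Lambda^j$.

Let a weakly universal $z$ give a total of $Z_j$ to class $j$. By Lemma 1, that class has total exposure at most $2\Lambda^j$. Jensen's inequality gives
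$$q(Z_j/n_j)\le2q(a_j). \tag{15}$$
By (13), $Z_j\ge A/4$. Summing over $j$ gives $|z|/Y\ge J/12$. ∎

### Proof of Theorem 5

The upper bounds in (i) follow from Theorem 2.

*Step 1: the constant $5/4$.* Take $Y=1$, one target of weight $2$, and $n$ targets of weight $w=1/(1-\frac1{2n})$. The level of $y^0$ is $1$.

A weakly universal $z$ of size $1+E$ satisfies $z\ge y^0$, so its total exposure is at least $n+1-2E$. The allocation $(1,0,\dots,0)$ has total exposure $nw=n+w/2$. Lemma 1 gives $E\ge\frac12-\frac w4$, which tends to $1/4$ as $n\to\infty$.

*Step 2: the constant $3/2$.* Let $0<\varepsilon<1/4$ and $Y=2\varepsilon$. Take one target of weight $w_1=1/(1-\varepsilon)$ and $n\ge2$ targets of weight $w=1/(1-\varepsilon/n)$. The level of $y^0$ is again $1$. We show that a universal $z$ of size $Y+E$ satisfies
$$E\ge(1-\varepsilon)\bigl(1-w(1-\varepsilon)\bigr). \tag{16}$$
We may assume $E<\varepsilon$. Since $z\ge y^0$, every exposure under $z$ is at least $1-w_1E$, and their sum is at least $n+1-w_1E$.

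Let $y=(2\varepsilon,0,\dots,0)$. Its first exposure is $r^*=1-w_1\varepsilon$, and $0<r^*<1-w_1E<w$. Given $\theta\in(w/w_1,1)$, choose a continuous, piecewise smooth function $u$ such that
$$u(r^*):u(1-w_1E):u(w)=\frac w{w_1}:\theta:1.$$
Take $u$ to be zero on $[0,r^*/2]$, strictly increasing afterwards, and equal to $1-1/r$ for large $r$.

Define $\xi(r)=\int_0^rsu'(s)\,ds$ and $f(\xi(r))=u(r)$. Then $\xi(r)\to\infty$, and $f'(\xi(r))=1/r$ for $r\ge r^*/2$. So $f$ is an attack efficiency whose response at price $1$ is $u$.

Take $c=1$, $\hat c=0$, and $X$ too large to bind. Against the attacker's best response to $y$, the marginal benefit of defence is $wu(w)$ on every target. Hence $y$ is an equilibrium defence. The two losses satisfy
$$L(y)=u(w)\,w(n+1-2\varepsilon)=u(w)\bigl(n+w(1-\varepsilon)\bigr),$$
$$L(z)\ge\theta u(w)(n+1-w_1E).$$
Universality and $\theta\to1$ give (16). Letting $n\to\infty$ and then $\varepsilon\to0$ makes the lower bound on $E/Y$ tend to $1/2$.

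*Step 3: the attacker.* Placing $X$ on every target is a universal attack of size $NX$.

For the converse, fix $0<\varepsilon<1/2$ and put $w_i=\delta^i$, where $0<\delta\le\min\{1/2,f(\varepsilon X/N)\}$. Against $Y=j-1$, the guarantee of $x$ is the sum of the $N-j+1$ smallest numbers $w_if(x_i)$. For $j=1$, take the limit $Y\to0$.

The attack that puts $(1-\varepsilon)X$ on target $j$ and $\varepsilon X/N$ on each earlier target guarantees $\delta^jf((1-\varepsilon)X)$. Any attack $z$ guarantees at most $\delta^j(f(z_j)+2\delta)$. So a universal attack satisfies
$$f(z_j)\ge f((1-\varepsilon)X)-2\delta\quad\text{for every }j.$$
For small $\delta$ this forces $|z|\ge N(1-2\varepsilon)X$. Let $\varepsilon\to0$. ∎

### Proof of Theorem 6

*Upper bound.* It suffices to show that sorting a defence into nonincreasing order does not increase $V$, since the sorted defence is dominated by $z_i=Y/i$.

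Let $i<j$ and $y_i<y_j$, and let $y'$ exchange these two entries. Fix an attack $x$ against $y'$, with breaching probabilities $p_i$ and $p_j$. We construct an attack against $y$ that costs no more and causes at least the same loss.

If $p_j\ge p_i$, exchange $x_i$ and $x_j$. This moves the larger probability to the larger weight.

If $p_j<p_i$ and $y_i=0$, then $x_j=0$, and $x$ itself works.

In the remaining case, put $\theta=g(y_i)/g(y_j)\in(0,1)$. The inequality $p_j<p_i$ says that $f(x_j)<\theta f(x_i)$. Against $y$, use attack efficiencies $\theta f(x_i)$ on $i$ and $f(x_j)/\theta$ on $j$. They reproduce $p_i$ and $p_j$. Both lie in $[f(x_j),f(x_i)]$, and their sum is at most $f(x_i)+f(x_j)$. Since $f^{-1}$ is convex and increasing, they cost at most $x_i+x_j$.

*Lower bound.* Let $g(y)=y^\eta$, and let $z$ be weakly universal. Use the efficiencies $\varepsilon f_m$, with $f_m$ as in the proof of Lemma 1, and let $X=k$.

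As $\varepsilon\to0$, we have $V(y)\to0$ for every strictly positive $y$, whereas $z_i=0$ would give $V(z)\ge w_i$. Hence $z$ is strictly positive. Now divide $V$ by $\varepsilon$, let $\varepsilon\to0$, and then let $m\to\infty$. We obtain $T_k(z)\le T_k(y)$ for every strictly positive $y$ with $|y|\le Y$, where exposures are computed with $q(y)=y^{-\eta}$.

This $q$ is convex and satisfies (14) with $p=1$. Step 2 of the proof of Theorem 4 uses only strictly positive allocations, so it applies with $\Lambda=4$ and $J=\Theta(\log N)$, and yields (15). Here (15) says that $Z_j\ge2^{-1/\eta}A$. Therefore $|z|/Y\ge2^{-1/\eta}J/3$. ∎
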